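\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\scriptscriptstyle TV}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Noisy Strong Coordination with Limited Randomness:
Is the Allied Problem Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
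\maketitle

\begin{abstract}
We give a short, self-contained proof of the joint coordination-channel
coding inner bound of Obead, Vellambi, and Kliewer. The bound concerns
strong coordination of two agents across a discrete memoryless channel,
with finite alphabets and with limited common and local randomness. Our
code consists of random look-up tables addressed directly by the
available random bits, so no operation has to be inverted or simulated
afterwards. The analysis needs one estimate for decoding and one for the
chance that two runs of the code produce the same actions. For
additive-noise channels, the same estimates recover the rate region of
those authors' separation scheme, with an arbitrarily small slack in the
common randomness rate.
\end{abstract}

\section{Introduction}

Agents in a distributed system often have to act in a prescribed,
correlated way while exchanging little information. In the framework of
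\cite{cpc}, \emph{empirical} coordination constrains only the joint type
of their actions. \emph{Strong} coordination asks that the law of the
entire action sequences be close to an i.i.d.\ target in total variation.

The strong coordination region of one noiseless link is known
\cite{cuff,bennett}, and the cost of local randomness on noiseless line
networks is studied in \cite{vkb}. For a noisy link, hybrid codes were
used for empirical coordination in \cite{cs}. Inner bounds for the strong
version were obtained by random binning in \cite{had,cllb,cos}, where the
nodes may randomize privately at no cost. Obead, Vellambi, and Kliewer
\cite[Theorem~1]{ovk} gave an inner bound that also accounts for the
local randomness of each node. Their argument is expanded in
\cite{ovklong}, and a polar coding construction appears in \cite{polar}.

The proof in \cite{ovk,ovklong} starts from an \emph{allied problem}, in
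which a superposition code generates both action sequences. It uses one
resolvability argument for the actions, a packing argument for the
decoder, and a second resolvability argument to make the source nearly
independent of the common randomness. The operation of the first node is
then inverted. Finally, \cite{ovk} calls on three outside results: a
list-size argument for the randomness of the encoder \cite{vkb}, channel
simulation for that of the decoder \cite{sv}, and a rate-transfer
lemma~\cite{vkb}.

Here we prove the same theorem with a code that runs forward from the
given source and uses only the allotted random bits. One resolvability
estimate and one decoding estimate remain. The allied problem, the second
resolvability argument, the inversion, and all three outside results are
dispensed with. The only limit theorem applied to the memoryless
sequences is the weak law of large numbers.

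The tools are not new. Lemma~\ref{lem:race} is the finite-alphabet case
of the Poisson functional representation \cite{le} and of the Poisson
matching lemma of Li and Anantharam \cite{la}. Our decoder and its
analysis follow their proof of the Gelfand--Pinsker theorem
\cite[Theorem~2]{la}. Replacing unlimited randomness by a finite list of
independent samples is the idea behind \cite{newman,hv}, and forwarding
local randomness as a message appears in \cite{vkb}. Sorting terms by the
indices they share is standard in soft covering \cite{cuff,ovk}, and
applying Jensen's inequality to the fidelity is due to Yassaee
\cite{yassaee}. Our contribution is to combine these so that a single
inequality, \eqref{eq:key} below, accounts for all three randomness
sources and for the channel noise.

Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the model.
Section~\ref{sec:joint} contains the whole proof of the inner bound.
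Section~\ref{sec:sep} deduces the rates of the separation scheme, and
Section~\ref{sec:ex} treats a binary example.

\section{Notation}\label{sec:not}

All alphabets are finite and logarithms are binary. Bold letters are
blocks of length $n$, as in $\bX=(X_1,\dots,X_n)$. Entropies and mutual
informations of non-bold letters refer to a single-letter probability
mass function (pmf) $P_{XYABC}$. Expressions such as $P(\by|\bx,\bc)$ are
conditionals of its $n$-fold product $P^{\otimes n}_{XYABC}$; when the
condition has probability zero, any pmf may be used. We write
$\one(\cdot)$ for an indicator, $h_2$ for the binary entropy, and
$\tv{p-q}=\frac12\sum_v|p(v)-q(v)|$.

\section{Problem Definition}\label{sec:prob}

A target pmf $P_{XY}$ and a discrete memoryless channel (DMC) $P_{B|A}$
are given. Node $X$ observes $\bX\sim P_X^{\otimes n}$. The two nodes
share an index $J$, and they privately hold $M_1$ and $M_2$,
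respectively. For rates $R_o,\rho_1,\rho_2\ge0$, these indices consist of
$\lfloor nR_o\rfloor$, $\lfloor n\rho_1\rfloor$, and
$\lfloor n\rho_2\rfloor$ fair bits, independent of each other and of
$\bX$.\footnote{In \cite{ovk} an index of rate $R$ takes $2^{nR}$ values,
with rounding left implicit. The choice does not matter. The constraints
of Proposition~\ref{prop} are strict, so every positive rate can be
lowered slightly, and reducing an index modulo the corresponding power of
two gives bits whose distance from uniform vanishes.}

A code is a pair of deterministic maps. The first maps $(\bX,J,M_1)$ to
the channel input $\bA$. The second maps $(\bB,J,M_2)$, where $\bB$ is
the channel output, to the actions $\hat\bY$ of Node $Y$. Let $\hat P$ be
the pmf of $(\bX,\hat\bY)$. The tuple $(R_o,\rho_1,\rho_2)$ is
\emph{achievable} if, for every $\epsilon>0$, some code of some length
$n$ satisfies
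\begin{equation}\label{eq:goal}
\tv{\hat P-P_{XY}^{\otimes n}}<\epsilon .
\end{equation}

\section{Joint Coordination Channel Coding}\label{sec:joint}

As in \cite{ovk}, fix a pmf with the target marginal $P_{XY}$ and the
given DMC, of the form
\begin{align}
P_{XYABC}&=P_{AC}P_{X|AC}P_{B|A}P_{Y|BC}\notag\\
&=P_XP_{C|X}P_{A|XC}P_{B|A}P_{Y|BC}.\label{eq:pmf}
\end{align}
Our code samples the second factorization from left to right. The block
$\bC$ has to be recovered at Node $Y$, so it is drawn by the following
rule.

\begin{lemma}[Exponential sampling \cite{le,la}]\label{lem:race}
Let $(T_v)$ be a finite family of independent exponential variables of
mean one. For a pmf $p$ on its index set, let $V_p=\argmin_v T_v/p(v)$,
with $T_v/0=\infty$. Then $V_p\sim p$. Moreover, for pmfs $p,q$ with
$p(v),q(v)>0$,
\[
\Prb[V_p=V_q=v]\ge\frac{p(v)}{1+p(v)/q(v)} .
\]
\end{lemma}
\begin{proof}
Put $s_u=\max\{p(u)/p(v),\,q(u)/q(v)\}$, so that $s_v=1$. Apart from
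ties, which have probability zero, the event says that $T_u>s_uT_v$ for
all $u\ne v$. Its probability is
\[
\int_0^\infty e^{-t\sum_u s_u}\,dt=\frac1{\sum_u s_u}
\ge\frac1{1/p(v)+1/q(v)} .
\]
For $q=p$ the middle expression equals $p(v)$.
\end{proof}

Choose $r\in[0,\rho_1]$ and split $M_1=(I,K)$, where $I$ consists of the
first $\lfloor nr\rfloor$ bits. Let $N_J,N_I,N_K,N_M$ be the numbers of
values of $J,I,K,M_2$. The scheme has the following parts.
\begin{itemize}
\item Tables: For every pair $(j,i)$ and all values of the arguments,
draw
\begin{align*}
T_{ji}(\bc)&\sim\text{exponential of mean one},\\
\alpha_{ji}(k,\bx,\bc)&\sim P^{\otimes n}_{A|XC}(\cdot|\bx,\bc),\\
\beta_{ji}(m,\bb,\bc)&\sim P^{\otimes n}_{Y|BC}(\cdot|\bb,\bc),
\end{align*}
with all entries independent. Call the whole collection $\F$, and set
$\gamma_{ji}(\bx)=\argmin_{\bc}T_{ji}(\bc)/P(\bc|\bx)$.
\item Node $X$ computes $\bC=\gamma_{JI}(\bX)$ and transmits
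$\bA=\alpha_{JI}(K,\bX,\bC)$.
\item Node $Y$ computes
\[
(\hat I,\hat\bC)=\argmin_{(i,\bc)}\;T_{Ji}(\bc)/P(\bc|\bB)
\]
and outputs $\hat\bY=\beta_{J\hat I}(M_2,\bB,\hat\bC)$.
\end{itemize}
With ties broken in a fixed order, every realization of $\F$ is a code at
rates $(R_o,\rho_1,\rho_2)$ in the sense of Section~\ref{sec:prob}.

Let $\bY=\beta_{JI}(M_2,\bB,\bC)$ be the output that correct decoding
would give, and call $W=(J,I,K,M_2,\bX,\bC,\bA,\bB,\bY)$ a \emph{run} of
the code. For $w=(j,i,k,m,\bx,\bc,\ba,\bb,\by)$,
\begin{multline}\label{eq:run}
\Prb[W=w|\F]=\frac{P(\bx)P(\bb|\ba)}{N_JN_IN_KN_M}\,
\one\big(\gamma_{ji}(\bx)=\bc\big)\\
\times\one\big(\alpha_{ji}(k,\bx,\bc)=\ba\big)\,
\one\big(\beta_{ji}(m,\bb,\bc)=\by\big).
\end{multline}
The three indicators are independent. Their means are $P(\bc|\bx)$ (by
Lemma~\ref{lem:race}), $P(\ba|\bx,\bc)$, and $P(\by|\bb,\bc)$. Averaged
over the tables, therefore,
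\begin{equation}\label{eq:exact}
(\bX,\bY,\bA,\bB,\bC)\sim P^{\otimes n}_{XYABC}\quad\text{exactly.}
\end{equation}
It remains to show that fixing the tables hardly changes the pmf of
$(\bX,\bY)$, and that $\hat\bY=\bY$ with high probability.

\subsection{Resolvability constraints}

Let $Q(\by|\bx)=\Prb[\bY=\by|\bX=\bx,\F]$ and
$\check P(\bx,\by)=P(\bx)Q(\by|\bx)$. Both are functions of $\F$.

\begin{lemma}[Resolvability constraints]\label{lem:res}
We have $\E\tv{\check P-P_{XY}^{\otimes n}}\to0$ as $n\to\infty$ if
\begin{subequations}\label{eq:res}
\begin{align}
R_o+r&>I(Y;C|X),\label{eq:res1}\\
R_o+\rho_1&>I(Y;AC|X),\label{eq:res2}\\
R_o+r+\rho_2&>H(Y|X)-H(B|XC),\label{eq:res3}\\
R_o+\rho_1+\rho_2&>H(Y|X)-H(B|A).\label{eq:res4}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Condition on a run $W=w$ of positive probability. By \eqref{eq:run} and
Bayes' rule, this has three effects on the tables: $T_{ji}$ is
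conditioned on $\gamma_{ji}(\bx)=\bc$, the entry
$\alpha_{ji}(k,\bx,\bc)$ is set to $\ba$, and the entry
$\beta_{ji}(m,\bb,\bc)$ is set to $\by$. All other entries remain
independent, with their original laws.

Now make a second run with the same tables and the same $\bx$, but with
fresh indices $J',I',K',M_2'$ and a fresh use of the channel. Its output
$\bY'$ equals $\by$ with probability $\E[Q(\by|\bx)|W=w]$. There are two
cases.
\begin{itemize}
\item If $(J',I')\ne(j,i)$, the second run reads only unaffected tables.
As in \eqref{eq:exact}, $\bY'=\by$ with probability $P(\by|\bx)$.
\item If $(J',I')=(j,i)$, then $\bC'=\bc$. The channel input is $\ba$ if
$K'=k$, and is otherwise a fresh sample from
$P^{\otimes n}_{A|XC}(\cdot|\bx,\bc)$. So $\bB'=\bb'$ with probability at
most
\[
f(\bb')\triangleq P(\bb'|\bx,\bc)+P(\bb'|\ba)/N_K .
\]
The entry $\beta_{ji}(M_2',\bb',\bc)$ is independent of $\bB'$, and it is
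a fresh sample unless $(M_2',\bb')=(m,\bb)$. So it equals $\by$ with
probability at most
\[
g(\bb')\triangleq P(\by|\bb',\bc)+\one(\bb'=\bb)/N_M .
\]
\end{itemize}
Adding the two cases gives
\begin{align}
\E[Q(\by|\bx)|W=w]
&\le P(\by|\bx)+\frac{\sum_{\bb'}f(\bb')g(\bb')}{N_JN_I}\notag\\
&=P(\by|\bx)\big(1+\Delta(w)\big),\label{eq:key}
\end{align}
where, on multiplying out $fg$ and using \eqref{eq:pmf},
\begin{multline*}
\Delta(w)=\frac1{N_JN_IP(\by|\bx)}\bigg(P(\by|\bx,\bc)
+\frac{P(\by|\bx,\ba,\bc)}{N_K}\\
+\frac{P(\bb|\bx,\bc)}{N_M}+\frac{P(\bb|\ba)}{N_KN_M}\bigg).
\end{multline*}
Apply $\frac1n\log$ to each of the four terms of $\Delta(W)$. By
\eqref{eq:exact} and the weak law of large numbers, the results converge
in probability to the right side minus the left side of
\eqref{eq:res1}--\eqref{eq:res4}, in that order. These limits are
negative, so $\Delta(W)\to0$ in probability.

Finally, consider the fidelity
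$\Phi=\sum_{\bx,\by}\sqrt{\check P(\bx,\by)P(\bx,\by)}$. It satisfies
\begin{align*}
\E\Phi&\stackrel{(a)}{=}
\E\bigg[\Big(\frac{Q(\bY|\bX)}{P(\bY|\bX)}\Big)^{-1/2}\bigg]\\
&\stackrel{(b)}{\ge}\E\big[(1+\Delta(W))^{-1/2}\big]\to1,
\end{align*}
and consequently
\[
\E\tv{\check P-P_{XY}^{\otimes n}}
\stackrel{(c)}{\le}\E\sqrt{1-\Phi^2}\le\sqrt{1-(\E\Phi)^2}\to0 .
\]
In these steps:
\begin{itemize}
\item[(a)] holds because $(\bX,\bY)\sim\check P$ given $\F$;
\item[(b)] is Jensen's inequality given $W$ for the convex decreasing
function $t^{-1/2}$, followed by \eqref{eq:key};
\item[(c)] is the Cauchy--Schwarz inequality applied to
$|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Decodability constraint}

Let $D$ be the event $(\hat I,\hat\bC)=(I,\bC)$.

\begin{lemma}[Decodability constraint]\label{lem:dec}
We have $\Prb[D]\to1$ as $n\to\infty$ if
\begin{equation}\label{eq:dec}
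r<I(B;C)-I(X;C).
\end{equation}
\end{lemma}
\begin{proof}
Fix $j,i$ and blocks with $P(\bx,\bc,\bb)>0$. On the family
$(T_{ji'}(\bc'))_{i',\bc'}$, Node $X$ with inputs $(j,i,\bx)$ selects
$V_p$, and Node $Y$ with inputs $(j,\bb)$ selects $V_q$, where
\[
p(i',\bc')=\one(i'=i)P(\bc'|\bx),\quad
q(i',\bc')=\frac{P(\bc'|\bb)}{N_I}.
\]
The $\alpha$-tables are independent of the $T$-tables. Hence, given
$(J,I,\bX)=(j,i,\bx)$ and any $T$-tables for which $V_p=(i,\bc)$, the
channel output is $\bb$ with probability $P(\bb|\bx,\bc)$. By
Lemma~\ref{lem:race},
\begin{align*}
&\Prb[D,\bC=\bc,\bB=\bb\,|\,J=j,I=i,\bX=\bx]\\
&\qquad=\Prb[V_p=V_q=(i,\bc)]\,P(\bb|\bx,\bc)\\
&\qquad\ge\frac{P(\bc,\bb|\bx)}{1+N_IP(\bc|\bx)/P(\bc|\bb)} .
\end{align*}
Summing over $\bc,\bb$ and averaging over $j,i,\bx$ gives
$\Prb[D]\ge\E[(1+\Gamma)^{-1}]$, where
$\Gamma=N_IP(\bC|\bX)/P(\bC|\bB)$. By \eqref{eq:exact} and the weak law,
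$\frac1n\log\Gamma$ converges in probability to $r+I(X;C)-I(B;C)<0$. Thus
$\Gamma\to0$ in probability.
\end{proof}

\subsection{Local randomness rates}

The scheme already respects the local randomness budgets, so we only have
to combine the two lemmas.

\begin{proposition}\label{prop}
A nonnegative tuple $(R_o,\rho_1,\rho_2)$ is achievable if \eqref{eq:res}
and \eqref{eq:dec} hold for some pmf \eqref{eq:pmf} and some
$r\in[0,\rho_1]$.
\end{proposition}
\begin{proof}
On $D$ we have $\hat\bY=\bY$, so $\tv{\hat P-\check P}\le1-\Prb[D|\F]$.
Therefore
\[
\E\tv{\hat P-P_{XY}^{\otimes n}}
\le1-\Prb[D]+\E\tv{\check P-P_{XY}^{\otimes n}}\to0 ,
\]
and for large $n$ some realization of $\F$ satisfies \eqref{eq:goal}.
\end{proof}

The inner bound of \cite{ovk} now follows from one choice of $r$.

\begin{theorem}[{\cite[Theorem~1]{ovk}}]\label{thm:joint}
A nonnegative tuple $(R_o,\rho_1,\rho_2)$ is achievable if there are a
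pmf \eqref{eq:pmf} and numbers $R_a,R_c,\delta_1,\delta_2\ge0$ with
\begin{subequations}
\begin{align}
R_a+R_o+R_c&>I(XY;AC)+\delta_1+\delta_2,\label{eq:a}\\
R_o+R_c&>I(XY;C)+\delta_1+\delta_2,\label{eq:b}\\
R_a+R_c&>I(X;AC),\label{eq:c}\\
R_c&>I(X;C),\label{eq:d}\\
R_c&<I(B;C),\label{eq:e}\\
\rho_1&>R_a+R_c-I(X;AC)-\delta_1,\label{eq:f}\\
\rho_2&>H(Y|BC)-\delta_2.\label{eq:g}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
Take $r=\min\{\rho_1,\,R_c-I(X;C)\}$. Then $r\in[0,\rho_1]$ by
\eqref{eq:d}, and \eqref{eq:dec} holds by \eqref{eq:e}. Next,
\begin{align}
R_o+\rho_1&>I(Y;AC|X)+\delta_2,\label{eq:s1}\\
R_o+r&>I(Y;C|X)+\delta_2.\label{eq:s2}
\end{align}
Indeed, \eqref{eq:s1} is the sum of \eqref{eq:a} and \eqref{eq:f}, while
\eqref{eq:s2} follows from \eqref{eq:s1} if $r=\rho_1$ and from
\eqref{eq:b} otherwise. This gives \eqref{eq:res1} and \eqref{eq:res2}.

For both $S=C$ and $S=(A,C)$ we have $H(Y|BC)=H(Y|BXS)$, and hence
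\begin{align*}
I(Y;S|X)+H(Y|BC)&=H(Y|X)-I(Y;B|XS)\\
&\ge H(Y|X)-H(B|XS).
\end{align*}
Adding \eqref{eq:g} to \eqref{eq:s2} therefore gives \eqref{eq:res3}.
Adding it to \eqref{eq:s1} gives \eqref{eq:res4}, since
$H(B|XAC)=H(B|A)$. Proposition~\ref{prop} applies.
\end{proof}

\begin{remark}
Any of $R_o,\rho_1,\rho_2$ may be zero. We also did not assume
$\delta_1+\delta_2\le R_o$, because no part of $J$ is set aside to serve
as local randomness.
\end{remark}

\section{Rates of the Separate Scheme with Randomness Extraction}
\label{sec:sep}

The second scheme of \cite{ovk} concatenates a coordination code with a
channel code, and extracts random bits from the decoded channel noise. In
our scheme the table $\beta$ is addressed by $\bB$, so the channel noise
is already credited in \eqref{eq:res3} and \eqref{eq:res4}. The rates of
the separate scheme thus follow without an extractor.

\begin{theorem}[{cf.\ \cite[Theorem~2]{ovk}}]\label{thm:sep}
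Let the DMC be $B=A+Z$ over a finite field, with $Z$ independent of $A$.
Fix an input pmf $P_A$ and a Markov chain $X-U-Y$ with marginal $P_{XY}$.
Suppose that $R_o,\rho_1,\rho_2,R_c,\delta_1,\delta_2\ge0$ satisfy
\begin{subequations}
\begin{align}
R_c+R_o&\ge I(XY;U)+\delta_1+\delta_2,\label{eq:sa}\\
I(X;U)&\le R_c<I(A;B),\label{eq:sb}\\
\rho_1&\ge R_c-I(X;U)-\delta_1,\label{eq:sc}\\
\rho_2&\ge\max\{0,H(Y|U)-H(Z)\}-\delta_2.\label{eq:sd}
\end{align}
\end{subequations}
Then $(R_o+\eta,\rho_1,\rho_2)$ is achievable for every $\eta>0$.
\end{theorem}
\begin{proof}
Let $A$ be independent of $(X,U,Y)$, and take $C=(U,A)$ and
$r=\min\{\rho_1,R_c-I(X;U)\}$. Then \eqref{eq:pmf} holds, and
\eqref{eq:sb} gives $r\ge0$ and \eqref{eq:dec}. The first two right sides
in \eqref{eq:res} equal $I(Y;U|X)$, and the last two equal $H(Y|X)-H(Z)$.
By \eqref{eq:sc}, $r\ge R_c-I(X;U)-\delta_1$, so \eqref{eq:sa} gives
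$R_o+r\ge I(Y;U|X)+\delta_2$. Adding \eqref{eq:sd} gives
$R_o+r+\rho_2\ge H(Y|X)-H(Z)$. As $\rho_1\ge r$, all of \eqref{eq:res}
holds with $R_o+\eta$ in place of $R_o$.
\end{proof}

\begin{remark}
The statement in \cite{ovk} has no slack $\eta$ and refers to a
concatenated code. Theorem~\ref{thm:sep} recovers its rate region up to
closure, using the code of Section~\ref{sec:joint}.
\end{remark}

\section{Example}\label{sec:ex}

We close with an elementary check that \eqref{eq:res4} can be tight, in
the binary setting of \cite[Section~VI]{ovk}. Let $X$ be a fair bit. Let
$P_{Y|X}$ and $P_{B|A}$ be binary symmetric channels with crossover
probabilities $p$ and $p_o$, where $0\le p_o<p\le\frac12$.

Take $C$ constant, $A=X$, and $r=0$, and let $P_{Y|B}$ be binary
symmetric with crossover probability $(p-p_o)/(1-2p_o)$. The event $D$ is
then certain, so \eqref{eq:dec} is not needed. By Lemma~\ref{lem:res},
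every tuple with $R_o>0$ and $R_o+\rho_2>h_2(p)-h_2(p_o)$ is achievable.

Conversely, in any code $\hat\bY$ is a function of $\bX,J,M_1,M_2$, and
the channel noise, so
\[
H(\bX,\hat\bY)\le n\big(1+R_o+\rho_1+\rho_2+h_2(p_o)\big).
\]
If \eqref{eq:goal} holds with $\epsilon\le\frac12$, a maximal coupling
and Fano's inequality give
$H(\bX,\hat\bY)\ge n(1+h_2(p))-2n\epsilon-h_2(\epsilon)$. Letting
$\epsilon\to0$, we find that the infimum of $R_o+\rho_1+\rho_2$ over all
achievable tuples is $h_2(p)-h_2(p_o)$, the right side of
\eqref{eq:res4}.

\end{document}
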